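# GENERAL LAGRANGE-TYPE FUNCTIONS WITH SEVERAL MULTIPLIERS: A SQUARE-ROOT LAW FOR THE DUALITY GAP

Claude

*Autonomous unpublished manuscript*

The maximum of $k$ classical Lagrange functions closes the duality gap of a wide class of nonconvex problems when $k$ exceeds the number $m$ of constraints. We ask what it achieves for smaller $k$. For the maximization of a quadratic form over a bounded intersection of $m$ concentric ellipsoids or elliptic cylinders, the worst-case ratio of the best dual bound to the optimal value is shown to be $\min\{\sqrt{m/k},\ln 2m\}$ up to absolute constant factors, for all $1\le k\le m$. If $k=o(m/\ln^2m)$, this ratio is $(2+o(1))\ln m$, the same as for one multiplier. The lower bounds hold already for the maximization of the squared Euclidean norm over a symmetric polytope.

*Keywords:* Constrained optimization; Auxiliary function; Duality gap; Surrogate constraint; Semidefinite relaxation

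## 1 INTRODUCTION

We study the quadratic problem

$$P(f,g):\quad f(x)=-\langle Ax,x\rangle\to\min\quad\text{subject to}\quad g^j(x)=q_j(x)-1\le0,\quad 1\le j\le m,$$

where $x\in\mathbb R^n$ and $q_j(x)=\langle Q_jx,x\rangle$. The matrices $Q_j$ are positive semidefinite with positive definite sum, and $A$ is a symmetric matrix with a positive eigenvalue. Let $\mathcal Q_m$ be the class of all such problems, with $n$ arbitrary. The optimal value $\rho$ of each of them is attained and is negative.

Evtushenko, Rubinov and Zhadan [6] considered, for general constrained problems, the auxiliary function

$$M_k(x,\omega)=f(x)+\max_{1\le i\le k}\langle\omega_i,g(x)\rangle,\qquad \omega=(\omega_1,\dots,\omega_k)\in(\mathbb R^m_+)^k. \tag{1}$$

The case $k=2$ goes back to [7]. By [6, Theorem 2.1], $M_{m+1}$ has a saddle point exactly when an open convex cone separates two sets in the image space of the problem. For $k=1$, (1) is the classical Lagrange function. Our question concerns the values in between: how much of the duality gap can be removed by $k$ multiplier vectors? Put

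$$\rho_k=\sup_\omega\inf_x M_k(x,\omega),\qquad \Gamma(m,k)=\sup_{P(f,g)\in\mathcal Q_m}\frac{\rho_k}{\rho}. \tag{2}$$

The number $\rho_1$ is the value of the semidefinite relaxation. Nemirovski, Roos and Terlaky [15] proved that $\Gamma(m,1)\le2\ln(2m^2)$ and that the logarithmic order is sharp; see also [11, Proposition 4.6].

For $k>1$, the function (1) is closely related to surrogate duality with several aggregated constraints. This was proposed by Greenberg and Pierskalla [9] for disjoint groups of constraints and by Glover [8] in general. Müller et al. [14] gave an algorithm for this dual problem and showed by experiments that a few aggregations can improve the bound considerably. Closures defined by $k$ aggregations of packing and covering integer programs were examined in [3]. We know of no earlier study of $\Gamma(m,k)$ for $1<k<m$. Averaging the constraints in groups gives $\Gamma(m,k)\le\lceil m/k\rceil$. Applying [15] to the aggregated problem gives a lower bound of order $\ln m/\ln 2k$, which is only a constant when $k$ is a power of $m$.

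We prove that, for all $1\le k\le m$,

$$c\min\{\sqrt{m/k},\ \ln2m\}\le\Gamma(m,k)\le\min\{36\sqrt{\lceil m/k\rceil},\ 4\ln2m\},$$

where $c>0$ is an absolute constant. Moreover, $\Gamma(m,k)=(2+o(1))\ln m$ whenever $k=o(m/\ln^2m)$. Thus, in the worst case, additional multipliers do not change even the leading constant until their number is of order $m/\ln^2m$. After that the ratio falls as a square root.

The upper bound uses a potential function taken from online learning [1], which is related to the barrier of [2]. The lower bound uses an idea from low-degree testing [16]: local data that often agree must come from a global algebraic object. Linear consistency conditions have been combined with local norm inequalities before, in hardness proofs such as [10].

Section 2 gives two simple estimates of $\rho_k$. Upper bounds for the ratio are proved in Section 3. Section 4 describes a subspace on which the extremal problems of Section 5 are built. The conclusions are collected in Section 6.

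## 2 AUXILIARY FUNCTIONS WITH SEVERAL MULTIPLIERS

The inequality $\inf_xM_k(x,\omega)\ge\eta$ means that the set $\{(f(x)-\eta,g(x)):x\in\mathbb R^n\}$ is covered by the $k$ half-spaces $\{(u,v):u+\langle\omega_i,v\rangle\ge0\}$. Clearly $\rho_1\le\rho_2\le\dots\le\rho<0$, so $\Gamma(m,k)\ge1$ and $\Gamma(m,k)$ does not increase with $k$.

Write $q=(q_1,\dots,q_m)$. For a tuple $w=(w_1,\dots,w_k)$ of probability vectors in $\mathbb R^m$, put

$$X(w)=\{x:\langle w_i,q(x)\rangle\le1,\ 1\le i\le k\},\qquad U(w)=\sup_{x\in X(w)}\langle Ax,x\rangle .$$

**Proposition 2.1.** *If $U(w)<\infty$, then $M_k(x,U(w)w)\ge-U(w)$ for all $x$. Moreover, $\rho_k=-\inf_wU(w)$.*

*Proof.* By homogeneity, $\langle Ax,x\rangle\le U(w)\max_i\langle w_i,q(x)\rangle$ for all $x$. This is the first assertion. Conversely, given $\omega$, choose $w$ so that each $\omega_i$ is a nonnegative multiple of $w_i$. Then $M_k(x,\omega)\le f(x)$ on $X(w)$, and hence $\inf_xM_k(x,\omega)\le-U(w)$. $\square$

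So $\rho_k$ is also the value of the $k$-surrogate dual problem of [8, 14]. Taking the unit vectors as $w_i$, we see that $\Gamma(m,m)=1$.

The next assertion describes an obstruction to a good dual bound.

**Proposition 2.2.** *Let $\varepsilon>0$ and $N\le m$. Suppose that points $v_1,\dots,v_N$ satisfy $f(v_l)=-1$ and*

$$q_l(v_l)\le\varepsilon^{-2},\qquad q_j(v_l)\le\tfrac12\quad(j\le N,\ j\ne l),\qquad q_j(v_l)\le1\quad(j>N).$$

*If $2k\le\varepsilon^2N$, then $\rho_k\le-1$.*

*Proof.* For any $\omega$ we have

$$\langle\omega_i,g(v_l)\rangle\le\varepsilon^{-2}\omega_i^l-\tfrac12\sum_{j\le N}\omega_i^j .$$

For fixed $i$, the right-hand side is positive for fewer than $2\varepsilon^{-2}$ indices $l$. Since $2k\varepsilon^{-2}\le N$, some $v_l$ satisfies $\langle\omega_i,g(v_l)\rangle\le0$ for all $i$. Then $M_k(v_l,\omega)\le-1$. $\square$

**Example 2.1.** Let $f(x)=-|x|^2$ on $\mathbb R^N$, where $|\cdot|$ is the Euclidean norm, and let $\varepsilon=\sqrt{2k/N}$. Impose the constraints $\varepsilon^{-2}x_j^2\le1$ for $j\le N$ and $\langle\xi,x\rangle^2\le1$ for all $\xi\in\{-1,1\}^N$. Every feasible point satisfies $|x|^2\le\|x\|_1\|x\|_\infty\le\varepsilon$. Proposition 2.2, applied to the unit vectors, gives $\rho_k/\rho\ge\sqrt{N/2k}$.

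In this example $m$ is exponentially larger than $N$. To obtain $\sqrt{m/k}$, we need as many points $v_l$ as there are constraints, up to a constant factor. In Section 4 the unit vectors will be replaced by a highly redundant system with this property.

## 3 UPPER ESTIMATES OF THE DUALITY RATIO

We begin with one multiplier. The following is the rounding argument of [15], combined with a standard estimate that keeps track of the constant. No novelty is claimed for it.

**Proposition 3.1.** *For every $t>1$,*

$$\Gamma(m,1)\le\frac t{t-1}(2\ln m+\ln t).$$

*In particular, $\Gamma(m,1)\le4\ln2m$, and $\Gamma(m,1)\le(2+o(1))\ln m$ as $m\to\infty$.*

*Proof.* We have $-\rho_1=\inf\{\sum_j\omega^j:\omega\ge0,\ \sum_j\omega^jQ_j\succeq A\}$, and this problem is strictly feasible. By semidefinite duality, $-\rho_1=\operatorname{tr}(AW)$ for some $W\succeq0$ with $\operatorname{tr}(Q_jW)\le1$ for all $j$. Write $W=BB^\top$ with $B^\top AB$ diagonal. If $\xi$ is a uniformly random sign vector, then $f(B\xi)=\rho_1$ identically.

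Let $2\theta=1-1/t$ and $S=Q_j^{1/2}B$, and let $\zeta$ be an independent standard Gaussian vector. Since $\operatorname{tr}(SS^\top)\le1$,

$$\mathbb E\,e^{\theta q_j(B\xi)}=\mathbb E\,e^{\sqrt{2\theta}\langle S^\top\zeta,\xi\rangle}\le\mathbb E\,e^{\theta|S^\top\zeta|^2}=\det(I-2\theta SS^\top)^{-1/2}\le\sqrt t .$$

Summing over $j$, we find a $\xi$ with $\max_jq_j(B\xi)\le\theta^{-1}\ln(m\sqrt t)$. Rescaling $B\xi$ gives the required feasible point. For the last two assertions take $t=2$ and $t=\ln m$. $\square$

For several multipliers we use the potential of [1]. Given a nonempty finite set $J$ and $Z\in\mathbb R^J$, put

$$\Phi(Z)=\min_{u>\max_jZ_j}\Big\{u+\sum_{j\in J}\frac4{u-Z_j}\Big\}.$$

Then $\Phi(Z)\ge\max_jZ_j$ and $\Phi(0)=4\sqrt{|J|}$.

**Lemma 3.1.** *For each $Z\in\mathbb R^J$ there is a probability vector $w$ on $J$, with positive components, such that*

$$z\ge0,\quad\sum_jw^jz_j^2\le1\qquad\Longrightarrow\qquad\Phi(Z+z)\le\Phi(Z)+2 .$$

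*Proof.* Let $u$ be the minimizer in the definition of $\Phi(Z)$. Put $d_j=u-Z_j$ and $w^j=4/d_j^2$. Stationarity gives $\sum_jw^j=1$. The assumption on $z$ implies $z_j\le d_j/2$, so the same $u$ is admissible for $Z+z$. By the Cauchy–Schwarz inequality,

$$\Phi(Z+z)-\Phi(Z)\le\sum_j\frac{4z_j}{d_j(d_j-z_j)}\le2\sum_jw^jz_j\le2.\qquad\square$$

**Theorem 3.1.** *Let $P(f,g)\in\mathcal Q_m$, and let $J_1,\dots,J_k$ be any partition of $\{1,\dots,m\}$ into nonempty sets of size at most $T$. Then there is an $\omega$, with each $\omega_i$ supported on $J_i$, such that*

$$\inf_xM_k(x,\omega)\ge36\sqrt T\,\rho .$$

*Consequently, $\Gamma(m,k)\le36\sqrt{\lceil m/k\rceil}$ for $1\le k\le m$.*

*Proof.* Let $s=\lceil2\sqrt T\rceil$. We construct points $x_1,\dots,x_s$ successively. At step $t$ put

$$Z_j=\sum_{l<t}\sqrt{q_j(x_l)}.$$

For each $i$, apply Lemma 3.1 to the restriction of $Z$ to $J_i$. This gives a tuple $w^{(t)}$ of $k$ probability vectors. Every constraint has positive weight in one of them, so $X(w^{(t)})$ is compact. Let $x_t$ maximize $\langle Ax,x\rangle$ on this set, and let $U_t$ be the maximum.

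The numbers $z_j=\sqrt{q_j(x_t)}$ satisfy the assumption of Lemma 3.1 on every $J_i$. Hence each of the $k$ potentials grows by at most $2$ at each step, and

$$\sum_{t=1}^s\sqrt{q_j(x_t)}\le L:=4\sqrt T+2s\qquad(1\le j\le m). \tag{3}$$

Choose the signs in $y=\sum_t\pm x_t$ one after another, so that the $A$-product of each new term with the preceding partial sum is nonnegative. Then $\langle Ay,y\rangle\ge\sum_tU_t$. Each $\sqrt{q_j}$ is a seminorm, so (3) shows that $y/L$ is feasible. Therefore

$$\min_tU_t\le\frac{L^2}s|\rho|,\qquad \frac{L^2}s=\frac{16T}s+16\sqrt T+4s\le32\sqrt T+4\le36\sqrt T .$$

It remains to apply Proposition 2.1 to the tuple $w^{(t)}$ with the least $U_t$. $\square$

**Remark 3.1.** The proof finds both the multipliers and a feasible point certifying the estimate. It requires the global solution of $\lceil2\sqrt T\rceil$ problems with $k$ constraints each.

## 4 A SUBSPACE GENERATED BY SKEW-SYMMETRIC MATRICES

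Let $p$ be an odd prime, $D\ge3$, $V=\mathbb F_p^D$ and $\nu=|V|=p^D$. Consider the cone

$$\mathcal S=\{(b,y)\in V\times V:b\cdot y=0\},$$

and equip $\mathbb R^{\mathcal S}$ with the inner product

$$(x,z)=\frac1\nu\sum_{u\in\mathcal S}x(u)z(u),\qquad\|x\|^2=(x,x).$$

For $b\in V$ define $x_b\in\mathbb R^V$ by $x_b(y)=x(b,y)$, with $x_b(y)=0$ if $(b,y)\notin\mathcal S$. Thus $\|x\|^2=\nu^{-1}\sum_b|x_b|^2$.

There are $N=p^{D(D-1)/2}$ skew-symmetric $D\times D$ matrices $C$ over $\mathbb F_p$. The graph $\Lambda_C=\{(b,Cb):b\in V\}$ of each of them lies in $\mathcal S$. Let $v_C$ be the indicator of $\Lambda_C$, and let $E$ be the linear span of all the $v_C$. Every $(v_C)_b$ is a coordinate unit vector, and

$$\|v_C\|=1,\qquad0\le(v_C,v_{C'})\le1/p\quad(C\ne C'). \tag{4}$$

The last inequality holds because $\ker(C-C')$ is a proper subspace of $V$.

For $u=(b,y)$ and $u'=(b',y')$ put $\beta(u,u')=b\cdot y'+b'\cdot y$. Let $\chi(t)=e^{2\pi it/p}$, and define a symmetric operator $G$ on $\mathbb R^{\mathcal S}$ by

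$$(Gz)(u)=\frac1\nu\sum_{u'\in\mathcal S}\kappa(u,u')z(u'),\qquad \kappa(u,u')=\frac1{p-1}\sum_{t\ne0}\chi(t\beta(u,u')).$$

So $\kappa(u,u')=1$ if $\beta(u,u')=0$, and $\kappa(u,u')=-1/(p-1)$ otherwise.

The next lemma is a form of the classical computation of the spectrum of the graph of a hyperbolic quadric (see [4]).

**Lemma 4.1.** *For all $x\in E$ and $z\in\mathbb R^{\mathcal S}$,*

$$(z,x)^2\le\|x\|^2\big(|(Gz,z)|+\|z\|^2/p\big). \tag{5}$$

*Proof.* If $C$ is skew-symmetric, then $\beta((b,y),(b',Cb'))=b'\cdot(y-Cb)$. Averaging the characters over $b'$ gives $Gv_C=v_C$. Hence $Gx=x$ on $E$.

Now let $w=(a,e)\in V\times V$. Write the indicator of $\mathcal S$ as $p^{-1}\sum_{\mu\in\mathbb F_p}\chi(\mu\,b\cdot y)$ and sum first over $y$. This gives

$$\frac1\nu\sum_{u''\in\mathcal S}\chi(\beta(u'',w))=\frac\nu p\,\mathbf 1[w=0]+\frac1p\sum_{\mu\ne0}\chi(\mu\,a\cdot e).$$

If $w=tu+t'u'$ with $u,u'\in\mathcal S$, then $a\cdot e=tt'\beta(u,u')$. Averaging over nonzero $t$ and $t'$, we obtain

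$$\frac1\nu\sum_{u''\in\mathcal S}\kappa(u,u'')\kappa(u'',u')=\frac{\nu\,\#\{t\ne0:u'=tu\}}{p(p-1)}+\frac{p-1}p\,\kappa(u,u').$$

In other words, $G^2=p^{-1}R+(1-p^{-1})G$, where $(Rz)(u)=(p-1)^{-1}\sum_{t\ne0}z(tu)$. The operator $R$ is an average of isometries. Hence $\|Gz\|^2\le\|z\|^2/p+|(Gz,z)|$, and (5) follows from $(z,x)=(Gz,x)$. $\square$

The main property of $E$ is the following. If an element with bounded slices $x_b$ has small inner products with all the $v_C$, then its large coordinates carry almost none of its norm.

**Proposition 4.1.** *Let $0<\varepsilon\le1$ and $x\in E$. Suppose that $|x_b|\le2$ for all $b\in V$ and $|(x,v_C)|\le\varepsilon$ for all skew-symmetric $C$. Put $H=\{u\in\mathcal S:|x(u)|>2\varepsilon\}$. Then*

$$\frac1\nu\sum_{u\in H}x(u)^2\le8\varepsilon^{-2}p^{-1/(2D)}. \tag{6}$$

*Proof.* Put $r=\varepsilon^{-2}\ge1$. We have $\|x\|\le2$. For each $b$, at most $r$ points of $H$ have first component $b$. In particular, $|H|\le r\nu$.

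**1.** We first show that $H$ has small intersection with each $\Lambda_C$. Let $z$ equal $x-(x,v_C)$ on $\Lambda_C$ and zero elsewhere. The values of $z$ sum to zero, and $\kappa=1$ on $\Lambda_C\times\Lambda_C$. Hence $(Gz,z)=0$ and $(z,x)=\|z\|^2$, so (5) gives $\|z\|^2\le4/p$. Since $|z(u)|>\varepsilon$ on $H\cap\Lambda_C$,

$$|H\cap\Lambda_C|\le4r\nu/p. \tag{7}$$

**2.** For $u\in H$ let $\deg u$ be the number of $u'\in H$ with $\beta(u,u')=0$. We estimate these numbers by the counting method of [12]. The sum $\sum_{u\in H}(\deg u)^D$ counts the tuples $(u,u_1,\dots,u_D)\in H^{D+1}$ with $\beta(u,u_i)=0$ for all $i$. Write $u=(b,y)$ and $u_i=(b_i,y_i)$.

The proportion of linearly dependent tuples $(b_1,\dots,b_D)$ in $V^D$ is at most $\sum_{i=0}^{D-1}p^{i-D}\le2/p$. Their contribution to the sum is therefore at most $2(r\nu)^{D+1}/p$.

Now fix $u_1,\dots,u_D$ with $b_1,\dots,b_D$ independent. There is a unique matrix $C$, not necessarily skew-symmetric, with $Cb_i=y_i$ for all $i$. The equations $\beta(u,u_i)=0$ read $b_i\cdot(y+C^\top b)=0$, so $y=-C^\top b$.

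If $C$ is skew-symmetric, then $u\in H\cap\Lambda_C$, and (7) bounds the number of choices of $u$. Otherwise $b\cdot Cb$ is a nonzero quadratic polynomial in $b$. It has at most $2\nu/p$ zeros, and $u\in\mathcal S$ forces $b$ to be one of them. In both cases there are at most $4r\nu/p$ choices of $u$.

It follows that $\sum_{u\in H}(\deg u)^D\le6(r\nu)^{D+1}/p$. By Hölder's inequality and $D\ge3$,

$$\sum_{u\in H}\deg u\le(6/p)^{1/D}(r\nu)^2\le2p^{-1/D}(r\nu)^2. \tag{8}$$

**3.** Finally, let $z$ equal $x$ on $H$ and zero elsewhere. Since $|z(u)|\le2$, (8) gives

$$|(Gz,z)|\le\frac4{\nu^2}\Big(\sum_{u\in H}\deg u+\frac{|H|^2}{p-1}\Big)\le12r^2p^{-1/D}.$$

Also $\|z\|^2/p\le4r^2p^{-1/D}$ and $(z,x)=\|z\|^2$. So (5) yields $\|z\|^4\le64r^2p^{-1/D}$, which is (6). $\square$

## 5 LOWER ESTIMATES OF THE DUALITY RATIO

The small coordinates will be controlled by a part of the sign constraints of Example 2.1. We use Kolmogorov's lower exponential inequality [13, Lemma 8.1] in the following special case.

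*For every $\gamma>0$ there is a $K=K(\gamma)\ge1$ such that, in any dimension, a uniformly random sign vector $\xi$ satisfies*

$$\mathbb P\{\langle\xi,a\rangle>1\}\ge\exp\Big(-\frac{1+\gamma}{2|a|^2}\Big)\quad\text{whenever}\quad0<|a|\le\frac1K,\quad K\|a\|_\infty\le|a|^2. \tag{9}$$

**Lemma 5.1.** *Let $\gamma>0$, $K=K(\gamma)$, $\nu\ge2$ and $\lambda\ge2$. There is a set $\Xi\subset\{-1,1\}^\nu$ with $|\Xi|\le7\nu^2e^\lambda$ that has the following property. If $a\in\mathbb R^\nu$ and $\langle\xi,a\rangle\le1$ for all $\xi\in\Xi$, then $|a|\le2$. Moreover,*

$$\sum_{j:\,|a_j|\le\tau}a_j^2\le\sigma:=\max\Big\{K\tau,\frac{1+\gamma}{2\lambda}\Big\} \tag{10}$$

*for every $\tau>0$ such that $\sigma\le K^{-2}$.*

*Proof.* Put $F_a=\{\xi\in\{-1,1\}^\nu:\langle\xi,a\rangle>1\}$. As observed in [5], this set is determined by its size and by the vector $\sum_{\xi\in F_a}\xi$. Indeed, a set $F$ with the same two data also maximizes $\sum_{\xi\in F}(\langle\xi,a\rangle-1)$. It therefore contains $F_a$, and so equals $F_a$. Hence there are at most $(2^\nu+1)(2^{\nu+1}+1)^\nu\le2^{3\nu^2}$ different sets $F_a$.

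Let $\theta=e^{-\lambda}/2$, and draw $\lceil3\nu^2/\theta\rceil\le7\nu^2e^\lambda$ independent sign vectors. They all miss a given set of probability at least $\theta$ with probability at most $e^{-3\nu^2}$. So some outcome $\Xi$ meets every $F_a$ of probability at least $\theta$. For a vector $a$ as in the statement, it follows that

$$\mathbb P\{\langle\xi,a\rangle>1\}<\theta. \tag{11}$$

For $a\ne0$, the Paley–Zygmund inequality, the bound $\mathbb E\langle\xi,a\rangle^4\le3|a|^4$ and symmetry give $\mathbb P\{\langle\xi,a\rangle>|a|/2\}\ge3/32>\theta$. Hence $|a|\le2$.

Let $a'$ be obtained from $a$ by setting to zero the coordinates of modulus greater than $\tau$. Suppose that $|a'|^2>\sigma$. The vector $\sqrt\sigma\,a'/|a'|$ satisfies the conditions in (9), so

$$\mathbb P\{\langle\xi,a'\rangle>1\}\ge e^{-(1+\gamma)/(2\sigma)}\ge e^{-\lambda}.$$

The variable $\langle\xi,a-a'\rangle$ is symmetric and independent of $\langle\xi,a'\rangle$. Thus $\mathbb P\{\langle\xi,a\rangle>1\}\ge\theta$, contrary to (11). $\square$

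**Theorem 5.1.** *For every $\delta\in(0,1]$ there are $c_\delta>0$ and $m_\delta$ with the following property. For all $m\ge m_\delta$ and $1\le k\le m$, there is a problem in $\mathcal Q_m$ such that*

$$\frac{\rho_k}\rho\ge\min\{c_\delta\sqrt{m/k},\ (2-\delta)\ln m\}. \tag{12}$$

*It can be chosen with $A=I$, with all $Q_j$ of rank one, and with at most $m^\delta$ variables.*

*Proof.* **1.** Fix $\gamma\in(0,1)$ and an integer $D\ge8$ such that

$$\frac2{(1+\gamma)^2}\Big(1-\frac6{D-1}\Big)>2-\delta,\qquad\frac4{D-1}\le\delta. \tag{13}$$

Put $K=K(\gamma)$, $d=D(D-1)/2$ and $c_\delta=2^{-d/2-3}K^{-3}$. Below, $m$ is assumed to be sufficiently large in terms of $\delta$ only.

By Bertrand's postulate there is an odd prime $p$ such that $N=p^d$ satisfies $2^{-d-1}m\le N\le m/2$. With $\nu=p^D$, define

$$\lambda=\ln\frac N{7\nu^3}=\Big(1-\frac6{D-1}+o(1)\Big)\ln m,\qquad\varepsilon=\max\Big\{\sqrt{\frac{2k}N},\ \frac1{4K\lambda}\Big\}.$$

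For $\tau=2\varepsilon$, the number $\sigma$ in (10) equals

$$\sigma=\max\Big\{2K\sqrt{\frac{2k}N},\ \frac{1+\gamma}{2\lambda}\Big\}.$$

If $2K\sqrt{2k/N}>K^{-2}$, then $c_\delta\sqrt{m/k}<1$. In this case (12) holds for the one-dimensional problem $-x^2\to\min$ with the constraint $x^2\le1$ repeated $m$ times. We may therefore assume that $\sigma\le K^{-2}$. This also gives $\varepsilon\le1/2$.

**2.** Take the Euclidean space $E$ of Section 4 and the set $\Xi\subset\{-1,1\}^V$ of Lemma 5.1. Consider the problem $-\|x\|^2\to\min$ on $E$, subject to

$$\varepsilon^{-2}(x,v_C)^2\le1\qquad(C\text{ skew-symmetric}), \tag{14}$$

$$\langle\xi,x_b\rangle^2\le1\qquad(b\in V,\ \xi\in\Xi). \tag{15}$$

There are at most $N+7\nu^3e^\lambda=2N\le m$ constraints. Repeat one of the constraints (15) until there are exactly $m$.

By Lemma 5.1, every feasible point satisfies $|x_b|\le2$ for all $b$. So the feasible set is bounded. In an orthonormal basis of $E$, the problem belongs to $\mathcal Q_m$, with $A=I$ and all $Q_j$ of rank one. Also $\dim E\le\nu^2\le m^{4/(D-1)}\le m^\delta$.

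**3.** We apply Proposition 2.2 to the points $v_C$. Each of them satisfies (15) with equality. By (4), the left-hand side of the constraint (14) with index $C'$ equals $\varepsilon^{-2}$ at $v_C$ if $C'=C$. Otherwise it is at most

$$\varepsilon^{-2}p^{-2}\le16K^2\lambda^2p^{-2}\le\tfrac12 .$$

Since $2k\le\varepsilon^2N$, we conclude that $\rho_k\le-1$.

**4.** Let $x$ be feasible. Apply (10) to the coordinates of modulus at most $2\varepsilon$ in each $x_b$, and Proposition 4.1 to the remaining coordinates. We obtain

$$\|x\|^2\le\sigma+8\varepsilon^{-2}p^{-1/(2D)}\le\sigma+128K^2\lambda^2p^{-1/(2D)}\le(1+\gamma)\sigma .$$

The last inequality holds for large $m$, uniformly in $k$, because $\sigma\ge1/(2\lambda)$, $\lambda=O(\ln m)$, and $p$ grows as a power of $m$. Hence $|\rho|\le(1+\gamma)\sigma$, and

$$\frac{\rho_k}\rho\ge\min\Big\{\frac1{2K(1+\gamma)}\sqrt{\frac N{2k}},\ \frac{2\lambda}{(1+\gamma)^2}\Big\}.$$

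The first term is at least $c_\delta\sqrt{m/k}$. By (13), the second is at least $(2-\delta)\ln m$. $\square$

## 6 THE NUMBER OF MULTIPLIERS

We can now answer the question of Section 1.

**Theorem 6.1.** *There is an absolute constant $c>0$ such that, for all $1\le k\le m$,*

$$c\min\{\sqrt{m/k},\ \ln2m\}\le\Gamma(m,k)\le\min\{36\sqrt{\lceil m/k\rceil},\ 4\ln2m\}.$$

*If $m\to\infty$ and $k=o(m/\ln^2m)$, then $\Gamma(m,k)=(2+o(1))\ln m$.*

*Proof.* The upper bounds follow from Theorem 3.1, Proposition 3.1 and $\Gamma(m,k)\le\Gamma(m,1)$. For $m\ge m_1$, the first lower bound follows from Theorem 5.1 with $\delta=1$. For $m<m_1$ it follows from $\Gamma(m,k)\ge1$, after decreasing $c$.

If $k=o(m/\ln^2m)$, then for each fixed $\delta$ the minimum in (12) equals $(2-\delta)\ln m$ for all large $m$. This proves the last assertion. $\square$

For $r\ge1$, let $k(m,r)$ be the least $k$ such that $\rho_k\ge r\rho$ for every problem in $\mathcal Q_m$.

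**Corollary 6.1.** *Let $\delta\in(0,1]$, and let $m$ be sufficiently large in terms of $\delta$. Then*

$$c_\delta^2\,\frac m{r^2}\le k(m,r)\le2600\,\frac m{r^2}\qquad\text{for }1\le r<(2-\delta)\ln m,$$

*while $k(m,r)=1$ for $r\ge(2+\delta)\ln m$.*

*Proof.* The lower bound follows from (12), and the last assertion follows from Proposition 3.1. For the upper bound take $k=\min\{m,\lceil2592m/r^2\rceil\}$. If $k=m$, then $\Gamma(m,k)=1$. Otherwise Theorem 3.1 gives $\Gamma(m,k)\le36\sqrt{2m/k}\le r$. $\square$

Thus the required number of multipliers jumps from $1$ to order $m/\ln^2m$ as the required ratio decreases through $2\ln m$. The number $m+1$ in [6, Theorem 2.1] also has the right order in a strong sense. A number of multipliers proportional to $m$ is needed to guarantee any fixed ratio, and not merely a saddle point.

**Remark 6.1.** Theorem 3.1 uses multipliers with disjoint supports, prescribed in advance, whereas Theorem 5.1 allows arbitrary multipliers. So on the class $\mathcal Q_m$ the restricted aggregations of [9], with groups of nearly equal size, have the same worst-case order $\sqrt{m/k}$ as the general aggregations of [8, 14] when $k\ge m/\ln^2 2m$. The best constant in this square-root range is not determined here.
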